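# High-Dimensional Tensor Regression with Oracle Properties at the Oracle's Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Oracle theory for tensor regression with nonconvex penalties relies on restricted strong convexity, which requires more samples than the oracle estimator itself needs. In this paper, we remove this requirement. For an order-$N$ tensor with side length $d$ and Tucker ranks at most $r$, we show that summing the SCAD or MCP penalty over the modes reproduces the rank-constrained least squares estimator exactly from $n\gtrsim rd+r^N$ samples. The squared error is of the minimax order $\sigma^2(rd+r^N)/n$. Earlier theory for mode-wise penalties needs $n\gtrsim rd^{N-1}$. For $N\ge3$ and $r\le d^{1-1/N}$, we determine, up to constants and at every such sample size, the tuning level and signal strength that are necessary and sufficient. For entry-wise sparsity, we prove the oracle property from a sample size proportional to the sparsity plus the logarithm of the dimension. The guarantees allow tensor responses, dependent Gaussian covariates and penalties of any concavity.

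## 1. Introduction

Tensor regression relates array-valued covariates to scalar or array-valued responses, with applications such as neuroimaging and facial image analysis (Zhou et al., 2013; Lock, 2018). The coefficient tensor usually has many more entries than there are observations, so it is estimated under sparsity or low-rankness.

Convex regularizers for these structures are well understood (Tomioka et al., 2011; Raskutti et al., 2019). However, the sum of mode-wise nuclear norms needs $\Omega(rd^{N-1})$ Gaussian measurements, whereas noiseless rank minimization needs only $O(rd+r^N)$ (Mu et al., 2014). Rank-constrained methods attain the corresponding optimal rate under noise when the ranks are supplied (Han et al., 2022; Luo & Zhang, 2024).

Nonconvex penalties such as SCAD (Fan & Li, 2001) and MCP (Zhang, 2010) aim to match such oracles without knowing the structure. Gui et al. (2016) applied them to singular values, and Yao et al. (2022) summed them over modes for tensor completion. Wang et al. (2025) stated oracle rates for tensor regression under entry-wise sparsity (their Theorem 5) and under low rank of one unfolding (their Theorem 6). These three analyses use restricted strong convexity (RSC). For scalar responses, RSC on a nuclear norm cone again requires $n\gtrsim rd^{N-1}$.

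In this paper, we strengthen both theorems of Wang et al. (2025) by dispensing with RSC and with their bound on the concavity of the penalty. Our main result allows any set of modes to be penalized. With one mode, it corrects their Theorem 6, whose stated rate we show to be unattainable. With all modes, it gives the exact Tucker oracle property at the optimal sample size, and we prove matching necessary conditions. As in their theorems, the estimator is a global minimizer. All proofs are in the Supplementary Materials.

## 2. Preliminary

For $A\in\mathbb R^{d_1\times\cdots\times d_N}$, let $P=\prod_kd_k$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathbb B$ for its unit ball, and $a\wedge b=\min\{a,b\}$.

**Tensor Unfolding** The mode-$k$ unfolding is $A_{(k)}\in\mathbb R^{d_k\times P/d_k}$. Its singular values are $\sigma_i(A_{(k)})$, and its nuclear and spectral norms are $\|A\|_{\mathrm{nuc},k}$ and $\|A\|_{\mathrm{sp},k}$. The tensor $A\times_kU$ has mode-$k$ unfolding $UA_{(k)}$.

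**Constants** Positive constants $c,C$ may change between occurrences. They depend only on $N$ and on the constant $\kappa$ of Assumption 2. The constant $C_*$ in hypotheses is sufficiently large in terms of $N$ and $\kappa$, and $c,C$ do not depend on it.

**Gaussian Width** Let $w(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle$ with $g$ standard Gaussian. A vector $z$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{\langle z,v\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. We use the following standard facts (see Vershynin, 2018, Chapters 5, 7 and 8).

- **(F1)** A $b$-Lipschitz function of $g$ has variance at most $b^2$, and exceeds its mean by $b\sqrt{2t}$ with probability at most $e^{-t}$. The expected maximum of $J$ such functions is at most their largest mean plus $b\sqrt{2\log J}$.
- **(F2)** (Sudakov, Dudley) If $J_\epsilon$ is the size of a smallest $\epsilon$-net of $T$, then $c\epsilon\sqrt{\log J_\epsilon}\le w(T)\le C\int_0^\infty\sqrt{\log J_\eta}\,d\eta$.
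- **(F3)** (Talagrand) If $z$ is $1$-sub-Gaussian, $T\subset b\mathbb B$ and $t\ge1$, then $\sup_{v\in T}\langle z,v\rangle\le C(w(T)+b\sqrt t)$ with probability at least $1-2e^{-t}$.
- **(F4)** A standard Gaussian $m_1\times m_2$ matrix with $m_1\le m_2$ has expected spectral norm at most $\sqrt{m_1}+\sqrt{m_2}$. With probability at least $1-2e^{-t^2/2}$, its singular values are within $\sqrt{m_1}+t$ of $\sqrt{m_2}$.

## 3. Problem Formulation

### 3.1. Tensor Regression

We observe $Y^{(i)}=\langle X^{(i)},A^\star\rangle+E^{(i)}$ for $i\le n$. Here $A^\star\ne0$, and the product contracts its first $M$ modes. Put $p=d_1\cdots d_M$ and $q=P/p$. Identifying coefficient tensors with $p\times q$ matrices and stacking the samples gives

$$Y=XA^\star+E,\qquad X\in\mathbb R^{n\times p},\quad Y,E\in\mathbb R^{n\times q}.$$

Scalar responses correspond to $q=1$. We write $\|\Delta\|_n=\|X\Delta\|/\sqrt n$.

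### 3.2. Estimation Problem

The estimator solves

$$\min_A\ F(A)=\mathcal L(A)+\mathcal R_\lambda(A),\qquad \mathcal L(A)=\frac1{2n}\|Y-XA\|^2.\tag{1}$$

### 3.3. Nonconvex Regularization

A penalty is described by its slope $\lambda$, its plateau height $h$ and the point $\nu$ where the plateau begins.

**Assumption 1.** *The function $p_\lambda:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, satisfies $p_\lambda(t)\le\lambda t$, and first reaches its maximum $h$ at $\nu>0$. Moreover, $h\ge\lambda\nu/2$.*

SCAD has $\nu=a\lambda$ and $h=(a+1)\lambda^2/2$. MCP has $\nu=a\lambda$ and $h=a\lambda^2/2$, and any $a>0$ is allowed. Our sufficiency proofs use only the following consequences:

$$\tfrac12\lambda t\le p_\lambda(t)\le h\ \text{ for }t\le\nu,\qquad p_\lambda(t)=h\ \text{ for }t\ge\nu,\qquad h\le\lambda\nu.\tag{2}$$

They therefore cover every penalty of Wang et al. (2025), with $\lambda$ replaced by $h/\nu$.

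#### 3.3.1. Sparsity Regularization

The entry-wise regularizer is $\mathcal R_\lambda(A)=\sum_{i_1,\dots,i_N}p_\lambda(|a_{i_1,\dots,i_N}|)$.

#### 3.3.2. Low-rankness Regularization

For a nonempty set $\mathcal K$ of modes, the mode-wise regularizer is

$$\mathcal R_\lambda(A)=\sum_{k\in\mathcal K}\sum_ip_\lambda\big(\sigma_i(A_{(k)})\big).$$

Wang et al. (2025) take $|\mathcal K|=1$. The general form is the overlapped penalty of Yao et al. (2022).

## 4. Main Theory

### 4.1. Preliminaries

**Assumption 2.** *The vector $\mathrm{vec}(X)\in\mathbb R^{np}$ is centered Gaussian, and the eigenvalues of its covariance lie in $[\kappa^{-1},\kappa]$.*

**Assumption 3.** *The noise $E$ is independent of $X$ and is $\sigma$-sub-Gaussian, with $\sigma>0$.*

Assumption 2 is Assumption 4 of Wang et al. (2025), and it permits dependence between samples. We do not impose their RSC and smoothness assumptions or their condition $\mu>\zeta$, under which the curvature of the loss dominates the concavity of the penalty.

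### 4.2. Statistical Error Analysis

#### 4.2.1. Sparsity Regularization

Let $\mathcal S$ be the support of $A^\star$, and let $\gamma$ be the smallest magnitude of a nonzero entry. Let $s_0\le|\mathcal S|$ be the largest number of nonzero entries in one of its $q$ columns, and put $\ell=\log(eP)$. The oracle estimator minimizes $\mathcal L$ over tensors supported on $\mathcal S$.

**Theorem 1** (Entry-wise sparsity). *Let Assumptions 1–3 hold, and let*

$$n\ge C_*(s_0+\ell),\quad \lambda\ge C_*\sigma\sqrt{\ell/n},\quad h\ge C_*\sigma^2\ell/n,\quad \gamma\ge C_*(\sqrt h+\nu)\,e^{8s_0\ell/n}.$$

*With probability at least $1-C/P$, the oracle estimator is the unique global minimizer $\widehat A$ of (1). Outside a further event of probability $2e^{-|\mathcal S|}$,*

$$\|\widehat A-A^\star\|\le C\sigma\sqrt{|\mathcal S|/n}.$$

For $n\gtrsim s_0\ell$, this gives the rate in Theorem 5 of Wang et al. (2025), at the tuning level of their Lemma 4. Exact oracle results are known in that range under curvature conditions (Zhang, 2010; Zhang & Zhang, 2012; Loh & Wainwright, 2017).

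Theorem 1 extends the property to $s_0+\ell\lesssim n\ll s_0\ell$ for ordinary SCAD and MCP. Related guarantees exist for best subset selection and its close approximations (Rahnama Rad, 2011; Shen et al., 2013). Some exponential factor is unavoidable: in the standard Gaussian model with $q=1$, reliable support recovery by any method requires $\log(1+s_0\gamma^2/\sigma^2)\gtrsim s_0\log(p/s_0)/n$ (Wang et al., 2010).

#### 4.2.2. Low-rankness Regularization

From now on, let

$$r_k=\mathrm{rank}\,A^\star_{(k)},\quad r=\max_{k\in\mathcal K}r_k,\quad \gamma=\min_{k\in\mathcal K}\sigma_{r_k}(A^\star_{(k)}),\quad D=\max_{k\in\mathcal K}(d_k+P/d_k).$$

An *oracle estimator* is a minimizer of $\mathcal L$ over

$$\mathcal M=\{A:\mathrm{rank}\,A_{(k)}\le r_k\text{ for all }k\in\mathcal K\}.$$

Let $\mathcal M_j$ be the set of tensors whose ranks in the modes of $\mathcal K$ are at most $j$. Its Tucker parametrization has

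$$\mathrm{df}(j)=\sum_{k\in\mathcal K}(j\wedge d_k)\,d_k+\prod_{k\in\mathcal K}(j\wedge d_k)\prod_{k\notin\mathcal K}d_k$$

parameters. Define

$$s=\mathrm{df}(r),\qquad H=s+\max_{j\ge1}\frac{\mathrm{df}(j)\wedge nq}{j}.$$

Since $\mathrm{df}(j)\le NjD$, we have $H\le s+ND$.

**Theorem 2** (Mode-wise low-rankness). *Let Assumptions 1–3 hold, let $n\ge C_*s$, and let*

$$\lambda\ge C_*\sigma\sqrt{\frac{D+s}n},\qquad h\ge C_*\frac{\sigma^2H}n,\qquad \gamma\ge C_*\Big(\sqrt h+\nu+\nu\sqrt{\frac{rD}n}\Big).\tag{3}$$

*With probability at least $1-Ce^{-s}$, the global minimizers of (1) exist and are exactly the oracle estimators. Each of them satisfies*

$$\mathrm{rank}\,\widehat A_{(k)}=r_k\ \text{ for all }k\in\mathcal K,\qquad \|\widehat A-A^\star\|\le C\sigma\sqrt{s/n}.$$

The proof also covers any fixed design with $\kappa^{-1}I\preceq X^\top X/n\preceq\kappa I$. In that case, the condition $n\ge C_*s$ and the term $\nu\sqrt{rD/n}$ can be dropped.

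### 4.3. Sharpness

Let all modes be penalized, with $d_k=d$ and $q=1$. Then

$$s=Nrd+r^N,\qquad D=d+d^{N-1},\qquad H\le2s+(n\wedge P)^{1-1/N}.$$

Each condition in (3) has a necessary counterpart.

**Theorem 3** (Necessary conditions). *In this setting, let $N\ge2$, and let $X$ and $E/\sigma$ have independent standard Gaussian entries. Let $A^\star=\gamma\sum_{i\le r}e_i^{\otimes N}$ with $\gamma\ge\sigma\sqrt{d/n}$, and assume $n\wedge P\ge C_*s$. With probability at least $1-Ce^{-s}$, the following holds simultaneously for all penalties satisfying Assumption 1. If an oracle estimator with all ranks equal to $r$ is a global minimizer of (1), then*

$$\lambda\ge c\sigma\sqrt{\frac Dn},\qquad h\ge c\sigma^2\,\frac{d+(n\wedge P)^{1-1/N}}n,\qquad \gamma\ge c\Big(\sqrt h+\nu+\nu\sqrt{\frac{rD}n}\Big).$$

Because the event does not depend on the penalty, the conclusion also applies to data-driven tuning.

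**Corollary 4** (Threshold for SCAD and MCP). *Let $N\ge3$, $d_k=d$ and $r\le d^{1-1/N}$. Penalize all modes by SCAD or MCP with a fixed parameter $a$, on which constants may now depend. Put*

$$\gamma_n=\sigma\sqrt{\frac{d^{N-1}}n}\Big(1+\sqrt{\frac{rd^{N-1}}n}\Big).$$

*Under Assumptions 2 and 3, there is a choice $\lambda\asymp\sigma\sqrt{d^{N-1}/n}$ for which the conclusions of Theorem 2 hold whenever $n\ge C_*(rd+r^N)$ and $\gamma\ge C_*\gamma_n$. Conversely, in the setting of Theorem 3, if $\gamma\le c\gamma_n$, then with probability at least $1-Ce^{-s}$ they fail for every $\lambda>0$.*

Compared with the one-mode estimator, the sample size and squared error improve by a factor of order $d^{N-2}$ when $r^{N-1}\le d$. This gain uses low rank in every mode. When $n\gtrsim rd^{N-1}$, the tuning level and required signal are also smaller than those of Wang et al. (2025) by a factor $\sqrt r$.

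For bounded $r$, the three conditions of Theorems 2 and 3 match for every penalty in Assumption 1. In particular, take $h\asymp\sigma^2H/n$ and $\nu$ sufficiently small. Then a signal of order $\sigma\sqrt{d/n}$, the size of the oracle's own error, suffices for $d\lesssim n\le d^{N/(N-1)}$.

No signal condition can improve the error rate.

**Proposition 5** (Lower bound). *Let the dimensions, $q$ and $\mathcal K$ be arbitrary. Let Assumption 2 hold with independent $\mathcal N(0,\sigma^2)$ noise, and suppose some tensor has rank $r$ in every mode of $\mathcal K$. For every estimator $\widetilde A$ and every $\gamma_0>0$, there is an $A^\star$ with these ranks and $\gamma\ge\gamma_0$ such that*

$$\mathbb P\big(\|\widetilde A-A^\star\|\ge c\sigma\sqrt{s/n}\big)\ge1/2.$$

For one mode, $s=rD$. In the standard Gaussian model with $q=1$ and $n\gg P$, the bound $\tau_k\sqrt r/n$ in Theorem 6 of Wang et al. (2025) is of order $\sigma r/\sqrt n$. It therefore cannot hold when $r\ll D$. Their proof treats the subspaces $\mathcal F$ and $\mathcal F^\perp$ as complementary, which omits the directions that rotate the singular subspaces. Theorem 2 with $|\mathcal K|=1$ gives the correct rate at their tuning and signal levels.

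## 5. Conclusions and Future Work

We have shown that SCAD and MCP have the exact oracle property at essentially the sample size that the oracle needs. In the Tucker model, the price of working below the RSC sample size is a factor $\sqrt{rD/n}$ in signal strength, and this price is necessary.

We make no claim of efficient computation. For Tucker regression there is evidence that $n\gtrsim d^{N/2}$ is needed in polynomial time (Luo & Zhang, 2024). Sharp conditions for very unequal dimensions, for ranks above $d^{1-1/N}$, and for steep penalties with growing rank remain open.

## References

- Candès, E. J. and Plan, Y. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 57, 2011.
- De Lathauwer, L., De Moor, B., and Vandewalle, J. A multilinear singular value decomposition. *SIAM J. Matrix Anal. Appl.*, 21, 2000.
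- Dudley, R. M. Central limit theorems for empirical measures. *Ann. Probab.*, 6, 1978.
- Fan, J. and Li, R. Variable selection via nonconcave penalized likelihood and its oracle properties. *JASA*, 96, 2001.
- Gui, H., Han, J., and Gu, Q. Towards faster rates and oracle property for low-rank matrix estimation. *ICML*, 2016.
- Han, R., Willett, R., and Zhang, A. R. An optimal statistical and computational framework for generalized tensor estimation. *Ann. Statist.*, 50, 2022.
- Law, M., Ritov, Y., Zhang, R., and Zhu, Z. Rank-constrained least-squares: Prediction and inference. arXiv:2111.14287, 2021.
- Lock, E. F. Tensor-on-tensor regression. *J. Comput. Graph. Statist.*, 27, 2018.
- Loh, P.-L. and Wainwright, M. J. Support recovery without incoherence: A case for nonconvex regularization. *Ann. Statist.*, 45, 2017.
- Luo, Y. and Zhang, A. R. Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap, and their interplay. *Ann. Statist.*, 52, 2024.
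- Mu, C., Huang, B., Wright, J., and Goldfarb, D. Square deal: Lower bounds and improved relaxations for tensor recovery. *ICML*, 2014.
- Rahnama Rad, K. Nearly sharp sufficient conditions on exact sparsity pattern recovery. *IEEE Trans. Inf. Theory*, 57, 2011.
- Raskutti, G., Yuan, M., and Chen, H. Convex regularization for high-dimensional multiresponse tensor regression. *Ann. Statist.*, 47, 2019.
- Rauhut, H., Schneider, R., and Stojanac, Ž. Low rank tensor recovery via iterative hard thresholding. *Linear Algebra Appl.*, 523, 2017.
- Shen, X., Pan, W., Zhu, Y., and Zhou, H. On constrained and regularized high-dimensional regression. *Ann. Inst. Statist. Math.*, 65, 2013.
- Tomioka, R., Suzuki, T., Hayashi, K., and Kashima, H. Statistical performance of convex tensor decomposition. *NeurIPS*, 2011.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Wang, W., Shi, Y., and Zhao, Z. High-dimensional tensor regression with oracle properties. *ICML*, 2025.
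- Wang, W., Wainwright, M. J., and Ramchandran, K. Information-theoretic limits on sparse signal recovery: Dense versus sparse measurement matrices. *IEEE Trans. Inf. Theory*, 56, 2010.
- Warren, H. E. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.
- Yao, Q., Wang, Y., Han, B., and Kwok, J. T. Low-rank tensor learning with nonconvex overlapped nuclear norm regularization. *JMLR*, 23, 2022.
- Zhang, C.-H. Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.*, 38, 2010.
- Zhang, C.-H. and Zhang, T. A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.*, 27, 2012.
- Zhang, Y. and Kileel, J. Covering number of real algebraic varieties and beyond: Improved bounds and applications. arXiv:2311.05116, 2023.
- Zhou, H., Li, L., and Zhu, H. Tensor regression with applications in neuroimaging data analysis. *JASA*, 108, 2013.

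# Supplementary Materials

## A. Auxiliary Lemmas

Without RSC, a competitor in (1) can have small prediction error and large Frobenius error. We therefore bound the noise in terms of prediction error alone.

The first lemma combines the packing argument of Dudley (1978) with Theorem 3 of Warren (1968). That theorem states that $L\ge k$ real polynomials of degree at most $\delta$ in $k$ variables take at most $(4e\delta L/k)^k$ sign patterns in $\{\pm1\}^L$. For related bounds, see Law et al. (2021) and Zhang & Kileel (2023).

**Lemma 1.** *Let $f$ be a polynomial map of degree at most $N+1$ from $\mathbb R^k$ to a Euclidean space. For $b>0$ and $0<\epsilon\le1$, every $\epsilon b$-separated subset of $f(\mathbb R^k)\cap b\mathbb B$ has at most $\exp(Ck\log(2/\epsilon))$ points. If this intersection is nonempty, its Gaussian width is at most $Cb\sqrt k$.*

*Proof.* Rescale so that $b=1$, and let $v_1,\dots,v_J$ be separated. For $i\ne j$, the vectors $(v_i,1)$ and $(v_j,1)$ have length at most $\sqrt2$ and span a parallelogram of area at least $\|v_i-v_j\|$. Their angle is thus at least $\epsilon/2$. A standard Gaussian linear functional gives them opposite signs with probability at least $\epsilon/(2\pi)$.

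Take $L=k+\lceil4\pi\epsilon^{-1}\log J\rceil$ independent functionals. By a union bound over pairs, the $J$ sign patterns are distinct with positive probability. They are sign patterns of polynomials in the argument of $f$. With $y=k^{-1}\log J$, Warren's theorem gives

$$e^y\le4e(N+1)(2+4\pi y/\epsilon)\le Ce^{y/2}/\epsilon.$$

Hence $y\le C\log(2/\epsilon)$. The width bound follows from (F2). ∎

The next lemma plays the role of the null consistency condition of Zhang & Zhang (2012).

**Lemma 2.** *Let $z$ be $1$-sub-Gaussian, let $i_0\ge1$ be an integer, and let $W$ be symmetric and convex with $w(W)\le1$. Let $V_{i_0}\subset V_{i_0+1}\subset\cdots$ satisfy $w((V_i+y)\cap b\mathbb B)\le Cb\sqrt i$ for all $y$ and $b$ for which the intersection is nonempty. With probability at least $1-4e^{-i_0}$,*

$$\langle z,v\rangle\le\tfrac14\|v\|^2+C(i+t)\qquad\text{for all }i\ge i_0,\ t\ge0,\ v\in V_i+tW.$$

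*Proof.* Fix $\Lambda\ge1$. Put $b=\Lambda\sqrt i$ and $T_i=(V_i+iW)\cap b\mathbb B$. By (F2), $iW$ has a $b$-net $y_1,\dots,y_J\in iW$ with $b\sqrt{\log J}\le Ci$.

Let $v=v'+y\in T_i$ with $v'\in V_i$ and $y\in iW$, and choose $y_l$ within distance $b$ of $y$. Then $v'+y_l\in(V_i+y_l)\cap2b\mathbb B$ and $y-y_l\in2iW$. By (F1),

$$w(T_i)\le Cb\sqrt i+2b\sqrt{2\log J}+2i\le C\Lambda i.$$

By (F3) and a union bound, with the stated probability, $\sup_{v\in T_i}\langle z,v\rangle\le C_1\Lambda i$ for all $i\ge i_0$. Here $C_1\ge1$ does not depend on $\Lambda$.

Any $v\in V_i+tW$ belongs to $T_{i'}$ for $i'=\lceil\max\{i,t,\|v\|^2/\Lambda^2\}\rceil$. Therefore $\langle z,v\rangle\le2C_1\Lambda(i+t+\|v\|^2/\Lambda^2)$. Take $\Lambda=8C_1$. ∎

We turn to the design. Under Assumption 2, for a fixed unit $\Delta$, the norm $\|X\Delta\|$ is a $\sqrt\kappa$-Lipschitz function of a standard Gaussian vector. Its second moment lies in $[n/\kappa,\kappa n]$. For $n\ge C$, (F1) gives

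$$\mathbb P\big(\|X\Delta\|>C\sqrt{n+t}\big)\le e^{-t},\qquad \mathbb P\big(\|X\Delta\|<c\sqrt n\big)\le e^{-cn}.\tag{4}$$

Part (a) below follows the usual net argument (Candès & Plan, 2011; Rauhut et al., 2017).

**Lemma 3.** *Let Assumption 2 hold, let $n\ge C_*s$, and put $\theta=\sqrt{D/n}$. With probability at least $1-Ce^{-cn}$, the following hold for all $k\in\mathcal K$.*

*(a) $c\|\Delta\|\le\|\Delta\|_n\le C\|\Delta\|$ for all $\Delta\in\mathcal M_{4Nr}$.*

*(b) $\|\Delta\|_n\le C(\|\Delta\|+\theta\|\Delta\|_{\mathrm{nuc},k})$ for all $\Delta$.*

*(c) $w(\{X\Delta:\|\Delta\|_{\mathrm{nuc},k}\le1\})\le C\sqrt{nD}$.*

*Proof.* (a) Let $\alpha_j$ be the maximum of $\|X\Delta\|$ over unit $\Delta\in\mathcal M_j$. Split the column space of each penalized unfolding of an element of $\mathcal M_{2j}$ into two orthogonal parts of dimension at most $j$. This writes it as a sum of at most $2^N$ elements of $\mathcal M_j$, none of larger norm. Hence $\alpha_{2j}\le2^N\alpha_j$.

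The Tucker parametrization has degree at most $N+1$. By Lemma 1, the unit elements of $\mathcal M_j$ have an $\epsilon$-net of logarithmic size at most $C\,\mathrm{df}(j)\log(2/\epsilon)$. For $\epsilon=2^{-N-1}$, $\alpha_j$ is at most twice the maximum over the net. By (4), with probability at least $1-e^{-n}$,

$$\alpha_j\le C\sqrt{n+\mathrm{df}(j)}.\tag{5}$$

Take $j=4Nr$, so that $\mathrm{df}(j)\le Cs$. This proves the upper bound. For the lower bound, apply (4) on an $\epsilon$-net, with $\epsilon$ a small constant. The union bound succeeds because $n\ge C_*s$, and the approximation error is at most $\epsilon\alpha_{2j}\le C\epsilon\sqrt n$.

(b) Apply (5) with $\mathcal K$ replaced by $\{k\}$ and $j=\lceil n/D\rceil$, which gives $\alpha_j\le C\sqrt{n+D}$. Split the singular value decomposition of $\Delta_{(k)}$ into consecutive blocks of $j$ terms. The sum of their Frobenius norms is at most $\|\Delta\|+\|\Delta\|_{\mathrm{nuc},k}/\sqrt j$, and also at most $\|\Delta\|_{\mathrm{nuc},k}$. Use the first bound if $D\le n$ and the second otherwise.

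(c) The width equals $f(X)=\mathbb E_G\|X^\top G\|_{\mathrm{sp},k}$, where $G\in\mathbb R^{n\times q}$ is standard Gaussian. By Jensen's inequality, enlarging a Gaussian covariance cannot decrease the expectation of a seminorm. With (F4), this gives

$$f(X)\le\sqrt{2D}\,\|X\|_{\mathrm{sp}}.\tag{6}$$

Thus $f$ is a $\sqrt{2D}$-Lipschitz seminorm. By (F1) and the same comparison, it suffices to show $\mathbb Ef(X)\le C\sqrt{nD}$ for standard Gaussian $X$.

The roles of $X$ and $G$ are now symmetric, so we may assume that $k$ is a mode of $X$. Contracting this mode with a unit vector $v$ turns $X$ into a standard Gaussian matrix $X_v\in\mathbb R^{n\times p/d_k}$. Given $G$, the norm $\|X_v^\top G\|$ has mean at most $\sqrt{p/d_k}\,\|G\|$ and is $\|G\|_{\mathrm{sp}}$-Lipschitz. A $1/2$-net of at most $5^{d_k}$ vectors $v$, together with (F1) and (F4), yields

$$\mathbb Ef(X)\le2\sqrt{nP/d_k}+C\sqrt{d_k}(\sqrt n+\sqrt q).$$

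This is at most $C\sqrt{nD}$, since $d_k\le n\wedge D$ and $q\le P/d_k\le D$. ∎

For a fixed design with $\kappa^{-1}I\preceq X^\top X/n\preceq\kappa I$, parts (a) and (b) hold with $\theta=0$, and (c) follows from (6).

## B. Proofs of the Theoretical Results

### B.1. Proof of Theorem 1

**The design.** Put $\theta=\sqrt{\ell/n}\le1$. We claim that, with probability at least $1-C/P$, vectors $v\in\mathbb R^p$ satisfy:

1. $\|v\|_n\le C(\|v\|+\theta\|v\|_1)$ for all $v$;
2. $\|v\|_n\ge c\|v\|$ if $v$ is supported on the support of a column of $A^\star$;
3. $\|v\|_n\ge ce^{-7s_0\ell/n}\|v\|$ if $v$ has at most $3s_0$ nonzero entries.

For claim 1, put $j=\lceil n/\ell\rceil\wedge p$ and apply (4) on $1/2$-nets of all $j$-dimensional coordinate spheres. These have at most $(5p)^j\le e^{Cn}$ points in total. Thus $\|v\|_n\le C\|v\|$ for $j$-sparse vectors. Splitting a general vector into sorted blocks of size $j$ gives the claim.

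Claim 2 follows from both parts of (4), applied on nets of small constant mesh for the $q$ supports. Its failure probability is at most $Cqe^{-cn}\le C/P$.

For claim 3, note that claim 1 gives $\|v\|_n\le\alpha\|v\|$ on $3s_0$-sparse vectors, with $\alpha=Ce^{s_0\ell/n}\ge1$. For a fixed unit $v$, the covariance of $Xv$ is at least $I/\kappa$. Bounding its density gives $\mathbb P(\|v\|_n\le2\eta)\le(C\eta)^n$.

For $\eta\le1$, take an $(\eta/\alpha)$-net on each of the at most $e^{3s_0\ell}$ coordinate spheres. Since $n\ge6s_0$, the probability that some net point has $\|v\|_n\le2\eta$ is at most

$$e^{3s_0\ell}(3\alpha/\eta)^{n/2}(C\eta)^n.$$

This is at most $e^{-n}$ for $\eta=ce^{-7s_0\ell/n}$. Passing from the nets to the spheres loses at most $\eta$, which proves claim 3.

**The noise.** Fix such a design. Problem (1) separates over the $q$ columns, so consider one column. Denote its true value by $a^\star$, its support by $S$, its noise by $\xi$ and its oracle estimator by $o$. Let $\Pi$ project onto the orthogonal complement of the span of $X_S$, so that the residual of $o$ is $\Pi\xi$.

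By claims 1 and 2, the coordinates of $o-a^\star$ and $X^\top\Pi\xi/n$ are $(C\sigma/\sqrt n)$-sub-Gaussian. With probability at least $1-C/P^2$,

$$\|o-a^\star\|_\infty+\|X^\top\Pi\xi\|_\infty/n\le C\sigma\theta.\tag{7}$$

In particular, $|o_j|\ge\gamma/2$ for $j\in S$.

We apply Lemma 2 with $z=\xi/\sigma$ and $i_0=\lceil2\ell\rceil$. Let $W$ be the image of the $\ell_1$ unit ball under $\Pi X/(C\sqrt{n\ell})$. Let $V_i$ be the union of the spans of at most $i/\ell$ columns of $\Pi X$. This is a union of at most $e^i$ subspaces of dimension at most $i$, so (F1) verifies the width conditions on both $V_i$ and $W$. The resulting event and (7) hold for all columns with probability at least $1-C/P$.

**The comparison.** Let $a$ satisfy $F(a)\le\mathcal L(o)+|S|h$, as $o$ itself does. Put

$$T=\{j:|a_j|\ge\nu\},\quad x=|T\setminus S|,\quad m=|S\setminus T|,\quad t=\|a_{T^c}\|_1,\quad u=\|a-o\|_n.$$

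Since $\Pi X(a-o)=\Pi Xa_{T\setminus S}+\Pi Xa_{T^c}$, property (2) gives

$$\frac{u^2}2+h(x-m)+\frac{\lambda t}2\le\frac{\langle\xi,\Pi X(a-o)\rangle}n\le\frac{u^2}4+C\sigma^2\theta^2x+C\sigma\theta t.$$

The last step uses (7) if $x=0$, and Lemma 2 with $i=\lceil2x\ell\rceil$ otherwise. The conditions on $h$ and $\lambda$ now yield

$$u^2+2hx+\lambda t\le4hm.$$

Suppose $m\ge1$. Then $x\le2m$ and $t\le4m\nu$. The vector $a_T-o$ is $3s_0$-sparse and has norm at least $\gamma\sqrt m/2$. Using $\|a_{T^c}\|^2\le\nu t$ and $m\le s_0$, we obtain

$$ce^{-7s_0\ell/n}\gamma\sqrt m\le u+\|a_{T^c}\|_n\le C\sqrt m\,\big(\sqrt h+\nu+\nu\theta\sqrt{s_0}\big).$$

Since $\theta\sqrt{s_0}\le e^{s_0\ell/n}$, this contradicts the signal condition. Hence $m=0$ and $u=x=t=0$. By claim 2, $a=o$, so $o$ is the unique global minimizer.

Finally, the full oracle error is a linear function of $E$ with rank at most $|\mathcal S|$ and operator norm at most $C/\sqrt n$. The error bound follows from (F3). ∎

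### B.2. Proof of Theorem 2

Fix a design satisfying Lemma 3. Put $\varepsilon=\sigma\sqrt{s/n}$ and $\lambda_0=\sigma\sqrt{(D+s)/n}$. Since $s\le n$, or $\theta=0$ in the fixed-design case,

$$(1+\theta)\varepsilon\le2\lambda_0.\tag{8}$$

**Step 1: noise bounds.** We apply Lemma 2 with $z=E/\sigma$, $i_0=s$ and

$$V_i=\bigcup_{j:\,\mathrm{df}(j)\le i}\frac{X(\mathcal M_j-A^\star)}\sigma,\qquad W=\Big\{\frac{X\sum_{k\in\mathcal K}S_k}{C\sqrt{nD}}:\ \sum_{k\in\mathcal K}\|S_k\|_{\mathrm{nuc},k}\le1\Big\}.$$

The sets $\mathcal M_j$ are nested and eventually constant. Each translate of $V_i$ is therefore a polynomial image with at most $i$ parameters. Lemmas 1 and 3(c) verify the width conditions.

We also have the elementary bound $\langle E,X\Delta\rangle\le\|X\Delta\|^2/4+\|E\|^2$. By (F3), $\|E\|^2\le C\sigma^2(nq+s)$ with probability at least $1-2e^{-s}$.

Taking the better of the two bounds, with probability at least $1-Ce^{-s}$,

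$$\frac{\langle E,X\Delta\rangle}n\le\frac{\|\Delta\|_n^2}4+C\sigma^2\,\frac{s+(\mathrm{df}(j)\wedge nq)}n+C\lambda_0t.\tag{9}$$

This holds for all $j\ge r$, all $t\ge0$, and all $\Delta=B-A^\star+\sum_kS_k$ with $B\in\mathcal M_j$ and $\sum_k\|S_k\|_{\mathrm{nuc},k}\le t$.

The set in Lemma 3(c) has radius at most $C\sqrt n(1+\theta)$, by Lemma 3(b). Hence (F3) and (8) give, with probability at least $1-Ce^{-s}$,

$$\max_{k\in\mathcal K}\|X^\top E\|_{\mathrm{sp},k}/n\le C\lambda_0.\tag{10}$$

The rest of the proof is deterministic.

**Step 2: decomposing a competitor.** The set $\mathcal M$ is closed, and $\mathcal L$ is coercive on it by Lemma 3(a). An oracle estimator $O$ therefore exists. Put $R=\sum_{k\in\mathcal K}r_k$, and let $A$ be any tensor with

$$F(A)\le\mathcal L(O)+Rh.\tag{11}$$

Every oracle estimator satisfies (11).

Let $\rho_k$ count the singular values of $A_{(k)}$ that are at least $\nu$. Let $t_k$ be the sum of the remaining ones. With sums over $\mathcal K$, put

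$$t=\sum_kt_k,\qquad x=\sum_k(\rho_k-r_k)_+,\qquad m=\sum_k(r_k-\rho_k)_+.$$

Thus $x$ counts excess directions and $m$ counts missing directions. By (2),

$$\mathcal R_\lambda(A)\ge h(R+x-m)+\lambda t/2.\tag{12}$$

We use the truncated multilinear singular value decomposition (De Lathauwer et al., 2000). Let $\Pi_k$ project onto the top $\rho_k$ left singular vectors of $A_{(k)}$, and put $B=A\times_{k\in\mathcal K}\Pi_k$. Then $\mathrm{rank}\,B_{(k)}\le\rho_k$, so $B\in\mathcal M_{r+x}$. Telescoping gives

$$S:=A-B=\sum_kS_k,\qquad S_k=A\times_k(I-\Pi_k)\times_{l\in\mathcal K,\,l<k}\Pi_l.$$

The mode-$k$ unfolding of $S_k$ is $(I-\Pi_k)A_{(k)}$ multiplied on the right by an orthogonal projection. Hence $\|S_k\|_{\mathrm{nuc},k}\le t_k$ and $\|S_k\|\le t_k\wedge\sqrt{\nu t_k}$. By Lemma 3(b),

$$\|S\|_n\le C\big((t\wedge\sqrt{\nu t})+\theta t\big).\tag{13}$$

**Step 3: identifying the ranks.** Put $\Delta=A-A^\star$ and $u=\|\Delta\|_n$. Since $\mathcal L(O)\le\mathcal L(A^\star)$, (11) and (12) give

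$$\frac{u^2}2+h(x-m)+\frac{\lambda t}2\le\frac{\langle E,X\Delta\rangle}n.\tag{14}$$

Because $\mathrm{df}(2j)\le2^N\mathrm{df}(j)$ and $r+x\le2\max\{r,x\}$, the definition of $H$ gives

$$s+(\mathrm{df}(r+x)\wedge nq)\le CH(1+x).$$

By (9) and (3), the right side of (14) is at most $u^2/4+h(1+x)/4+\lambda t/4$. Consequently,

$$u^2+3hx+\lambda t\le h(4m+1).\tag{15}$$

Suppose $m\ge1$. Then $u\le\sqrt{5hm}$, $x\le2m$ and $t\le5m\nu$. Since $m\le Nr$, we have $B-A^\star\in\mathcal M_{4Nr}$.

Some mode has $r_k-\rho_k\ge m/N$. The Eckart–Young theorem in that mode gives $\|B-A^\star\|\ge\gamma\sqrt{m/N}$. By Lemma 3(a) and (13),

$$c\gamma\sqrt m\le\|B-A^\star\|_n\le u+\|S\|_n\le C\sqrt m\,\big(\sqrt h+\nu+\nu\theta\sqrt r\big).$$

This contradicts (3), so $m=0$. Now (15) gives $3x\le1$, and hence $x=0$. Therefore $\rho_k=r_k$ for all $k\in\mathcal K$, and $B\in\mathcal M$. Applying (9) with $j=r$ in (14) gives

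$$u^2+\lambda t\le C\varepsilon^2.\tag{16}$$

**Step 4: removing the small singular values.** Since $\mathcal L(O)\le\mathcal L(B)$, (11) and (12) imply

$$\frac{\lambda t}2\le\mathcal L(B)-\mathcal L(A)\le\frac{\langle E,XS\rangle}n+u\|S\|_n+\frac{\|S\|_n^2}2.$$

The first term is at most $C\lambda_0t$ by (10). By (8), (13) and (16),

$$u\|S\|_n\le C(1+\theta)\varepsilon t\le C\lambda_0t,\qquad \|S\|_n^2\le C(1+\theta)^2\frac{\varepsilon^2}\lambda\,t\le C\lambda_0t.$$

Thus $\lambda t\le C\lambda_0t$. Since $\lambda\ge C_*\lambda_0$, this forces $t=0$.

It follows that $A=B$ has ranks exactly $r_k$, and $F(A)=\mathcal L(A)+Rh$. By (11), $A$ is an oracle estimator and equality holds in (11). The minimum of $F$ is therefore $\mathcal L(O)+Rh$, attained exactly at the oracle estimators. Finally, Lemma 3(a) and (16) give $\|\Delta\|\le C\varepsilon$. ∎

### B.3. Proof of Theorem 3

Put $\bar n=n\wedge P$ and $\varepsilon=\sigma\sqrt{s/n}$. We use Lemma 3 and (9), which do not involve the penalty. By (9) with $j=r$ and $t=0$, every oracle estimator $O$ satisfies

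$$\|O-A^\star\|+\|O-A^\star\|_n\le C\varepsilon,\qquad \|O\|_n\le C\|O\|.\tag{17}$$

We use two fixed subspaces of tensors. The first consists of tensors supported on $\{1,\dots,j\}^N$, with $j=\lfloor\bar n^{1/N}\rfloor$. The second is needed only if $n<d^2$. It consists of tensors supported on $\{1,\dots,d\}\times\{1,\dots,j\}\times\{1\}^{N-2}$, with $j=\lfloor n/d\rfloor$. Each subspace $V$ lies in the corresponding $\mathcal M_j$ and has $c\bar n\le\dim V\le n$. Almost surely, $\dim XV=\dim V$.

By (F1) and (F4), with probability at least $1-Ce^{-c\bar n}$,

$$\|X\|_{\mathrm{sp}}\le2(\sqrt n+\sqrt P),\qquad \|X^\top E\|\ge\tfrac14\sigma\sqrt{nP},\qquad \|\Pi_{XV}E\|\ge\tfrac12\sigma\sqrt{\dim V},$$

and $\sigma_n(X)\ge\sqrt P/2$ if $n\le P/16$. Here $\Pi_{XV}$ projects onto $XV$. Work on these events, and let $O$ be an oracle estimator with all ranks $r$ that minimizes $F$.

**The singular values lie on the plateau.** Since $O$ minimizes $\mathcal L$ over a cone,

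$$\mathcal L(\alpha O)-\mathcal L(O)=\tfrac12(1-\alpha)^2\|O\|_n^2.\tag{18}$$

Suppose an unfolding of $O$ has a singular value $\tau\in(0,\nu)$. For $0<\alpha<1$, concavity gives

$$p_\lambda(\tau)-p_\lambda(\alpha\tau)\ge(1-\alpha)\,\tau\,\frac{h-p_\lambda(\tau)}{\nu-\tau}>0.$$

This saving is linear in $1-\alpha$, so $F(\alpha O)<F(O)$ for $\alpha$ close to $1$, a contradiction. All nonzero singular values are thus at least $\nu$, and $\mathcal R_\lambda(O)=Nrh$.

**The slope.** The function $p_\lambda$ is $\lambda$-Lipschitz. By Mirsky's inequality, $\mathcal R_\lambda$ is $N\lambda\sqrt d$-Lipschitz. Minimality therefore gives $\|\nabla\mathcal L(O)\|\le N\lambda\sqrt d$. On the other hand, (17) and $\bar n\ge C_*s$ give

$$n\|\nabla\mathcal L(O)\|\ge\tfrac14\sigma\sqrt{nP}-C\sigma(\sqrt n+\sqrt P)\sqrt s\ge\tfrac18\sigma\sqrt{nP}.$$

Since $D\le2P/d$, we obtain $\lambda\ge c\sigma\sqrt{D/n}$.

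**The height.** Moving from $O$ within $O+V$ raises the penalty by at most $Njh$. The best such move lowers the loss by

$$\frac1{2n}\big\|\Pi_{XV}\big(E-X(O-A^\star)\big)\big\|^2\ge\frac{c\sigma^2\dim V}n,$$

by (17) and $\dim V\ge cC_*s$. Hence $h\ge c\sigma^2\dim V/(jn)$.

The first subspace gives $h\ge c\sigma^2\bar n^{1-1/N}/n$. This also gives $h\ge c\sigma^2d/n$ when $n\ge d^2$. When $n<d^2$, the second subspace gives that bound.

**The signal.** Put $b=\|O\|/\sqrt r$. The plateau property gives $\nu\le b$. Comparing $O$ with $0$ in (18) gives $Nrh\le Crb^2$, so $\sqrt h\le Cb$.

If $n\le P/16$, let $Z$ be the projection of $O$ onto the row space of $X$. Then $\mathcal L(Z)=\mathcal L(O)$ and

$$\|Z\|\le2\|XO\|/\sqrt P\le Cb\sqrt{rn/P}.$$

Minimality of $O$ requires

$$Nr\lambda\nu/2\le Nrh\le\mathcal R_\lambda(Z)\le N\lambda\sqrt d\,\|Z\|.$$

Thus $\nu\sqrt{rD/n}\le Cb$. If $n>P/16$, the same bound follows from $rD/n\le32$.

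Combining these bounds with (17) and $s/r=Nd+r^{N-1}$ yields

$$\sqrt h+\nu+\nu\sqrt{rD/n}\le Cb\le C\gamma+C\sigma\sqrt{d/n}+C\sigma\sqrt{r^{N-1}/n}.$$

The middle term is at most $C\gamma$ by assumption. Since $r^{N-1}\le(\bar n/C_*)^{1-1/N}$, the lower bound on $h$ makes the last term at most $\sqrt h/2$ for large $C_*$. Moving it to the left completes the proof. ∎

### B.4. Proof of Corollary 4

The hypotheses give $s\le(N+1)d^{N-1}$, so $H\lesssim D\asymp d^{N-1}$. For fixed $a$, we have $\nu\asymp\sqrt h\asymp\lambda$. Choose $\lambda$ to be a sufficiently large constant multiple of $\sigma\sqrt{D/n}$. The first two conditions of (3) then hold, and the third holds when $\gamma/\gamma_n$ is sufficiently large.

Conversely, the first and third conclusions of Theorem 3 give $\gamma\ge c\lambda(1+\sqrt{rD/n})\ge c\gamma_n$. ∎

### B.5. Proof of Proposition 5

Fix a tensor with the required ranks and a Tucker factorization over the modes of $\mathcal K$. Varying only the core, or only one factor, gives $|\mathcal K|+1$ linear subspaces whose dimensions sum to $s$. In each subspace, almost every element has the required ranks, because the relevant minors are nonzero polynomials. Let $V$ be the largest, so that $m=\dim V\ge s/(N+1)$.

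Draw $A^\star$ from $\mathcal N(0,\tau^2I_V)$. The posterior is Gaussian with precision $Q/\sigma^2+I/\tau^2$, where $Q$ represents the quadratic form $\|X\Delta\|^2$ on $V$. We have $\mathbb E\,\mathrm{tr}\,Q\le\kappa nm$. By Markov's inequality, with probability at least $0.9$, at least half of the eigenvalues of $Q$ are at most $20\kappa n$.

On this event and for large $\tau$, the posterior variance is at least $\sigma^2/(21\kappa n)$ in $\lceil m/2\rceil$ orthogonal eigendirections. By Anderson's inequality, a ball of given radius has the largest Gaussian mass when it is centered at the mean. Any ball of squared radius $c\sigma^2m/n$ thus has posterior mass at most

$$\mathbb P\big(\chi^2_{\lceil m/2\rceil}\le21\kappa cm\big)\le0.1$$

for small $c$, uniformly in $m$.

Under the prior, every estimator therefore has squared error at least $c\sigma^2m/n$ with probability at least $0.81$. As $\tau\to\infty$, the prior probability of $\gamma\ge\gamma_0$ tends to one. Hence some admissible $A^\star$ has this error with probability at least $1/2$. ∎
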